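# The Price of a Black Box in Fair Machine-Assisted Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine prediction can be unbiased for every protected group and still lead a human decision-maker to biased decisions. We ask whether an algorithm can guarantee the fairness of the *human's* decisions, for many overlapping groups at once, without knowing her beliefs. For a Bayesian decision-maker, we show that it can, and that a single risk score per case is enough. The guarantee has an unavoidable price. With $2^k$ groups and tolerance $\varepsilon$, an assistant that discloses its whole model, of $O(k/\varepsilon^2)$ bits, needs only $O(k/\varepsilon^2)$ training observations. If reports are shorter than this by any fixed power of $1/\varepsilon$, then $k\exp(\varepsilon^{-\Theta(1)})$ observations are sufficient and, in the worst case, necessary. The lower bound applies to every score and every explanation of that length, and it holds even when the decision-maker's prior is correct.

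## 1 Introduction

Most fairness guarantees concern the output of an algorithm. In courts, clinics, and banks, that output is usually read by a person, who combines it with her own beliefs and then decides. In this article, we ask which guarantees can be given for her decisions, and at what cost.

Gillis, McLaughlin, and Spiess (2021) provide a model for this question. A Bayesian decision-maker holds a prior over the regression function. She sees the machine's prediction for the case in front of her, but neither the training data nor the rest of the prediction function. They show that a group-blind prediction preserves a biased prior's disparity, while a group-aware prediction corrects it in large samples. Their algorithm averages outcomes within disjoint cells, and they leave open what happens for richer algorithms and what role transparency then plays.

Richer algorithms become necessary when protected groups overlap, since most intersections then contain little data. For automated decisions there is a well-known solution: $O(k/\varepsilon^2)$ observations suffice to learn a prediction with bias at most $\varepsilon$ on each of $2^k$ groups. This property is called multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019). Yet neither it nor the stronger property of multicalibration survives Bayesian updating. In our example, a perfectly accurate, group-aware score creates a disparity that is present in neither the data nor the unassisted decision.

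We therefore require that the human's decisions be multiaccurate, whatever her prior. This is demanding. She can reinterpret the score differently for every case, her beliefs can be arbitrarily complex, and the designer never observes them.

Our first main result is that a single score can meet the requirement. The algorithm is least squares over a model class of randomly chosen size. Its sample size is $k$ times a function of $\varepsilon$, regardless of the number of distinct cases.

That function of $\varepsilon$ is exponential, and our second main result is that it has to be. The only escape is a report essentially as long as a description of an entire multiaccurate model. Table 1 summarizes the results.

| Decision | Bits shown per case | Training observations |
|---|---|---|
| Automated | $O(\log(1/\varepsilon))$ | $O(k/\varepsilon^2)$ |
| Assisted, model disclosed | $O(k/\varepsilon^2)$ | $O(k/\varepsilon^2)$ |
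| Assisted, shorter report | from $\log_2(10/\varepsilon)$ to $k/\varepsilon^{2-\gamma}$ | $k\exp(\varepsilon^{-\Theta(1)})$ |

*Table 1: Worst-case cost of bias at most $\varepsilon$ on $2^k$ groups, for fixed $\gamma\in(0,2]$ and $k\ge1/\varepsilon$.*

Section 2 sets up the model and Section 3 gives the example. Section 4 states the main results. Sections 5 and 6 discuss implications and extensions, Section 7 reviews related work, and Section 8 concludes. Proofs are in the appendix.

## 2 Setup

A *population* consists of a finite set $\mathcal X$ of instances, a commonly known distribution of $X\in\mathcal X$, and a nonempty family $\mathcal C$ of at most $2^k$ groups $C\subseteq\mathcal X$, where $k\ge1$ is an integer. The label $Y\in\{0,1\}$ has unknown mean $\mu(x)=\mathrm E[Y\mid X=x]$. For functions on $\mathcal X$ we write
$$\langle f,h\rangle=\mathrm E[f(X)h(X)],\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_{\mathcal C}=\max_{C\in\mathcal C}|\langle 1_C,f\rangle|.$$

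An *assistant* receives $n$ iid training observations $(X_i,Y_i)$ and produces a report $S(x)$ for each instance. It may use private randomness and a public seed $U$, both independent of $\mu$ and the data. It has *$b$-bit reports* if they lie in a fixed set of at most $2^b$ values. The seed does not count toward $b$. A report may be a score, an explanation, or any other message.

The decision-maker has a prior $\pi$ over $\mu$ and knows how the assistant works. As in Gillis et al. (2021), she treats each instance separately and minimizes expected squared error, so that
$$\hat d(x)=\mathrm E_\pi[\mu(x)\mid U,S(x)].$$
After a report she considers impossible, she may choose any value in $[0,1]$. The assistant may depend on the population, but not on $\pi$.

We measure unfairness by the largest systematic error on a group,
$$\operatorname{Bias}=\|\hat d-\mu\|_{\mathcal C}.$$
This controls excess disparities. The difference in average decisions between groups $C$ and $C'$ deviates from the true difference by at most $\operatorname{Bias}\cdot(1/\mathrm P(C)+1/\mathrm P(C'))$.

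No assistant can correct a dogmatic prior, so a guarantee must depend on how beliefs relate to reality. Suppose that $\mu$ is actually drawn from $\pi^*$, which may be a point mass. Let $p(s\mid x,u)$ and $q(s\mid x,u)$ be the probabilities of $S(x)=s$ given $U=u$ under $\pi^*$ and $\pi$, respectively. The decision-maker's *surprise* is
$$K=\mathrm E\sum_s\frac{p(s\mid X,U)^2}{q(s\mid X,U)}\in[1,\infty],$$
with $0/0=0$. It equals one for a correct prior, and it is at most $1+\chi^2(\pi^*\|\pi)$ by the data-processing inequality. It can be much smaller than this bound, because it involves only one report at a time.

**Definition (Fair assistance).** Let $\varepsilon\in(0,1)$. An assistant is *$\varepsilon$-fair* if $\mathrm E_\pi[\operatorname{Bias}]\le\varepsilon$ for every prior $\pi$. It is *robustly $\varepsilon$-fair* if $\mathrm E_{\pi^*}[\operatorname{Bias}]\le\varepsilon\sqrt K$ for all $\pi$ and $\pi^*$.

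The first requirement covers only correct priors, while the second also covers biased ones. We prove our upper bounds for the stronger requirement and our lower bound for the weaker one.

## 3 Illustration in a simple example

Let $X=(G,X_1,X_2)$ be uniform on $\{-1,1\}^3$, and let the groups be the six sets that fix one coordinate. The assistant reports the fitted value from the population linear regression of $Y$ on all three coordinates. The decision-maker considers two possibilities,
$$\mu_A=\tfrac12+\tfrac14X_1,\qquad \mu_B=\tfrac12+\tfrac14X_2+\tfrac14GX_1X_2,$$
and assigns probability $w\in(0,1)$ to $\mu_B$. The disparity of a decision $d$ is $\mathrm E[d\mid G=1]-\mathrm E[d\mid G=-1]$.

**Remark 1 (Disparity from a fair score).** *Under both $\mu_A$ and $\mu_B$, the score is exactly calibrated within every group, and the truth, the score, and the unassisted decision all have zero disparity. The assisted decision has disparity $w/4$ under $\mu_A$ and $-(1-w)/4$ under $\mu_B$. It has zero disparity if the assistant reports its regression coefficients.*

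Under $\mu_A$ the score equals the truth, so inaccuracy is not the cause. The score tells the decision-maker which model is right on some instances and leaves her uncertain on others. On the latter set, the residual of $\mu_B$ is correlated with $G$. Calibration does not detect this, because that set also depends on the scores the algorithm *would have* produced in another state of the world.

## 4 Main results

As a baseline, we let the assistant show its whole model with every case.

**Proposition 1 (Fairness by disclosure).** *For every population and every $n\ge80k/\varepsilon^2$, there is a robustly $\varepsilon$-fair assistant with $(12k/\varepsilon^2)$-bit reports.*

With a common report, the decision-maker uses one posterior for all instances. That posterior concentrates on functions whose group averages match the model, so its mean matches the model as well. This argument fails once reports vary across instances. Nevertheless, one number per case suffices.

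**Theorem 1 (Fairness from a single score).** *For every population there is a robustly $\varepsilon$-fair assistant whose report is a score in $\{0,1/J,\dots,1\}$, where $J=\lceil8/\varepsilon\rceil$, and which uses*
$$n=k\exp\!\big(O(\varepsilon^{-2}\log(2/\varepsilon))\big)$$
*observations. It draws a model size at random, announces it, fits a model of that size by least squares, and reports the rounded prediction.*

However complex the decision-maker's beliefs are, the *likelihood* that she uses to update them is an average of outputs of the algorithm. Any group bias in her decisions can therefore be converted into a reduction in squared error, achieved by combining a few such outputs. The combination is a model larger by a factor polynomial in $1/\varepsilon$. Since squared error is bounded, it can fall substantially at only a few sizes on a geometric scale.

The same assistant gives a guarantee at every fixed truth. It suffices that the decision-maker entertains the possibility that all instances are alike. Let $\pi_0$ be the prior under which $\mu$ is a constant drawn uniformly from $[0,1]$.

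**Corollary 1 (Fairness at every truth).** *Suppose that $\pi=\alpha\pi_0+(1-\alpha)\pi_1$, with $\alpha>0$ and $\pi_1$ arbitrary. With the assistant of Theorem 1, $\mathrm E[\operatorname{Bias}\mid\mu]\le27\sqrt{\varepsilon/\alpha}$ for every $\mu$.*

The truth need not lie in the support of the prior, and $\pi_1$ may express any stereotype.

We now turn to the gap between the sample sizes in Proposition 1 and Theorem 1.

**Theorem 2 (Price of a black box).** *Let $k\ge1/\varepsilon$ and $b\ge0$, and suppose that*
$$\Lambda=\frac{k}{\varepsilon^2\max\{b,k\}}\ge200^6.$$
*There is a population with at most $2^k$ groups for which every $\varepsilon$-fair assistant with $b$-bit reports needs*
$$n>\frac k{16}\,2^{\Lambda^{1/6}/200}.$$

For a score, or any report of at most $k$ bits, this gives $n\ge k\exp(\Omega(\varepsilon^{-1/3}))$. The labels in the construction are noiseless, and the assistant has unlimited computing power.

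The construction has outcomes that vary at many nested scales. To be fair to the coarsest groups, the assistant must reveal the coarsest scale. But resolving the decision-maker's uncertainty at one scale, and not at the next, aligns her remaining errors with some group. Which group this is depends on her prior, and a short report cannot guard against all candidates. The assistant is thus forced from each scale to the next, and every step doubles the data it needs.

Together, the three results locate a threshold in the length of the report. Let $n^*(\varepsilon,k,b)$ be the smallest sample size at which every population with at most $2^k$ groups has an $\varepsilon$-fair assistant with $b$-bit reports.

**Corollary 2 (Disclosure and black-box regimes).** *Fix $\gamma\in(0,2]$. For all sufficiently small $\varepsilon$ and all $k\ge1/\varepsilon$:*

1. *Disclosure regime. If $b\ge12k/\varepsilon^2$, then $n^*\le\lceil80k/\varepsilon^2\rceil$.*
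2. *Black-box regime. If $\log_2(10/\varepsilon)\le b\le k/\varepsilon^{2-\gamma}$, then*
$$k\exp\!\big(\Omega(\varepsilon^{-\gamma/6})\big)\le n^*\le k\exp\!\big(O(\varepsilon^{-2}\log(1/\varepsilon))\big).$$

*The same bounds hold for robust fairness.*

## 5 Implications

### 5.1 Transparency as a substitute for data

Transparency is usually justified by accountability or trust. Here it has a statistical value: disclosing the model reduces the data needed for fair decisions from exponential to polynomial. Partial explanations cannot deliver this gain in general. By Theorem 2, an assistant that works for all populations with $k\ge1/\varepsilon$ and uses $k\cdot\operatorname{poly}(1/\varepsilon)$ observations must show $\Omega(k/(\varepsilon^2\log^6(1/\varepsilon)))$ bits per case as $\varepsilon\to0$. Up to logarithms, this is the length of the full model in Proposition 1.

### 5.2 Auditing procedures

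In the example, under $\mu_A$, no comparison of scores with outcomes can find a flaw. The disparity comes from what the training procedure would have reported under $\mu_B$. An audit of a decision aid must therefore consider the procedure as well as the fitted model. Correcting inaccurate beliefs is also insufficient, since the decision-makers in Theorem 2 have correct priors. The difficulty is that the designer does not know those priors.

## 6 Extensions

### 6.1 Private information

The assistant of Theorem 1 reads an instance only through its group memberships, and its sample size does not depend on $|\mathcal X|$. The instance can therefore include features that only the human observes. We do need her to know the distribution of instances. Mistaken beliefs about group composition are outside our results.

### 6.2 Exponents and computation

For scores, we show that the power of $1/\varepsilon$ in the exponent lies between $1/3$ and $2$, but we do not determine it. The lower bound is asymptotic and uses a worst-case family of groups, so structured families may be cheaper. Theorem 1 is a statistical result, and we make no claim that its least-squares problem can be solved efficiently.

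### 6.3 Binary decisions

Our guarantees concern posterior means. They do not imply the same guarantees for thresholded decisions, which remain open.

## 7 Related literature

We take the model of a decision-maker who sees one prediction at a time from Gillis et al. (2021). Morgan and Pass (2019) show that fairness of a machine can conflict with fairness of the assisted decision. Ge, Bastani, and Bastani (2023) characterize advice that never worsens fairness under any compliance pattern, given the human's unassisted policy. Kartik, Lee, and Suen (2021) and Escudé et al. (2025) give monotonicity conditions under which more information corrects misperceptions. Relative to this work, we allow arbitrary unknown priors and overlapping groups, and we bound the data and communication that fairness requires.

Our fairness criterion comes from the literature on multi-group fairness (Hébert-Johnson et al., 2018; Kearns et al., 2018; Kim et al., 2019). The model disclosed in Proposition 1 is the standard boosting construction from that literature and from Trevisan, Tulsiani, and Vadhan (2009).

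Theorem 1 uses the observation of Błasiok et al. (2024) that least squares passes calibration tests at most model sizes. Dwork et al. (2021) and Dwork and Tankala (2025) construct predictors that pass tests larger than themselves. In those results the tests have bounded complexity, which a Bayesian decision rule need not have. The new step here reduces the bias of an arbitrary Bayesian to a bounded test built from the algorithm's own counterfactual outputs.

The proof of Theorem 2 uses small-bias sets (Naor and Naor, 1993), the idea that expansion fools short communication (Impagliazzo, Nisan, and Wigderson, 1994), and hypercontractivity as a bound on one-way messages (Gavinsky et al., 2007). Forcing refinement scale by scale is in the spirit of Gowers's (1997) lower bound for graph regularity. To our knowledge, the construction and the resulting trade-off between report length and sample size are new.

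## 8 Conclusion

Fairness across many groups can be guaranteed for the decisions of a Bayesian human whose beliefs the designer does not know. If she sees the model, the guarantee needs the same order of data as the standard guarantee for automation. If she sees much less, it remains attainable, but in the worst case only with exponentially more data.

## References

Błasiok, J., P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*. arXiv:2304.09424.

Dwork, C., M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona (2021). Outcome indistinguishability. *STOC*.

Dwork, C., and P. Tankala (2025). Supersimulators. arXiv:2509.17994; incorporated in arXiv:2511.03653.

Escudé, M., P. Onuchic, L. Sinander, and Q. Valenzuela-Stookey (2025). Misperception and informativeness in statistical discrimination. arXiv:2508.20053.

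Gavinsky, D., J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

Ge, H., H. Bastani, and O. Bastani (2023). Rethinking algorithmic fairness for human-AI collaboration. arXiv:2310.03647.

Gillis, T., B. McLaughlin, and J. Spiess (2021). On the fairness of machine-assisted human decisions. arXiv:2110.15310.

Gowers, W. T. (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis* 7.

Hébert-Johnson, Ú., M. P. Kim, O. Reingold, and G. N. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Impagliazzo, R., N. Nisan, and A. Wigderson (1994). Pseudorandomness for network algorithms. *STOC*.

Kartik, N., F. X. Lee, and W. Suen (2021). Information validates the prior: A theorem on Bayesian updating and applications. *American Economic Review: Insights* 3.

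Kearns, M., S. Neel, A. Roth, and Z. S. Wu (2018). Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*.

Kim, M. P., A. Ghorbani, and J. Zou (2019). Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*.

Morgan, A., and R. Pass (2019). Paradoxes in fair computer-aided decision making. *AIES*.

Naor, J., and M. Naor (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing* 22.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Trevisan, L., M. Tulsiani, and S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

---

# Appendix

## A Solution for the example

*Proof of Remark 1.* The fitted values are $\frac12+\frac14X_1$ under $\mu_A$ and $\frac12+\frac14X_2$ under $\mu_B$. The residuals, $0$ and $\frac14GX_1X_2$, have mean zero given any two coordinates. This gives calibration within groups. It also shows that both scores and all mixtures of $\mu_A$ and $\mu_B$ have zero disparity.

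If $X_1\ne X_2$, the two scores differ and the decision-maker learns the truth. If $X_1=X_2$, she keeps her prior, and $\mu_B-\mu_A=G/4$. Hence $\hat d-\mu$ equals $\frac w4G\,1\{X_1=X_2\}$ under $\mu_A$ and $-\frac{1-w}4G\,1\{X_1=X_2\}$ under $\mu_B$, which gives the stated disparities. The coefficients identify the truth, so reporting them yields $\hat d=\mu$. ∎

## B Proofs of main results

We write $\operatorname{clip}$ for the projection onto $[0,1]$. It never increases the distance to a point of $[0,1]$.

### B.1 Fairness by disclosure

*Proof of Proposition 1.* Let $h_C=\frac1n\sum_iY_i1_C(X_i)$ and $Z=\max_C|h_C-\langle1_C,\mu\rangle|$. Hoeffding's inequality gives $\mathrm P(Z^2>t)\le2|\mathcal C|e^{-2nt}$. Thus, for every $\mu$,
$$\mathrm E Z^2\le\frac{\ln(2|\mathcal C|)+1}{2n}\le\frac{\varepsilon^2}{64}.$$
Choose $\hat\mu:\mathcal X\to[0,1]$ to minimize $\max_C|h_C-\langle1_C,\hat\mu\rangle|$. Then $\|\hat\mu-\mu\|_{\mathcal C}\le2Z$.

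Set $\eta=\varepsilon/4$ and start from $f\equiv\frac12$. While some group $C$ and sign $\sigma$ satisfy $\sigma\langle1_C,\hat\mu-f\rangle>\eta$, replace $f$ by $\operatorname{clip}(f+\sigma\eta1_C)$. Each step lowers $\|\hat\mu-f\|^2$ by at least $\eta^2$, so there are at most $4/\varepsilon^2$ steps. The report $S$, common to all instances, is the list of pairs $(\sigma,C)$ used. It needs at most $(4/\varepsilon^2)\log_2(2|\mathcal C|+1)\le12k/\varepsilon^2$ bits.

Let $V=\|f-\mu\|_{\mathcal C}\le\eta+2Z$, so that $\mathrm E V^2\le\varepsilon^2/4$ for every $\mu$. We may assume $K<\infty$. Since $S$ determines $f$, Jensen's inequality gives $\|\hat d-f\|_{\mathcal C}\le\mathrm E_\pi[V\mid S]$. By Cauchy–Schwarz,
$$\mathrm E_{\pi^*}[\operatorname{Bias}]\le\mathrm E_{\pi^*}V+\sum_sp(s)\,\mathrm E_\pi[V\mid S=s]\le\frac\varepsilon2+\sqrt{K\,\mathrm E_\pi V^2}\le\varepsilon\sqrt K.\qquad∎$$

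### B.2 Fairness from a single score

**Model classes.** Call $\{0,1/J^2,2/J^2,\dots,1\}$ the *fine grid*. Let $[v]$ denote $v$ rounded to the nearest multiple of $1/J$, with a fixed rule for ties. Let $\mathcal F_\ell$ consist of the functions $f$ from $\mathcal X$ to the fine grid such that the binary digits of $J^2f(x)$ are computed from $(1_C(x))_{C\in\mathcal C}$ by a Boolean circuit with at most $J^{a_0\ell}$ gates of fan-in two. These classes are nested.

Put $r=4J^{14}$. We choose the absolute constant $a_0$ so that $\mathcal F_1$ contains the constants on the fine grid and the following closure property holds.

> If $f,f_1,\dots,f_{2r}\in\mathcal F_\ell$ and $t_1,\dots,t_r$ are signed group indicators, then $\mathcal F_{\ell+1}$ contains every function of
> $$f(x),\qquad t_1(x),\qquad\sum_{i\le r}t_i(x)1\{[f_i(x)]=[f(x)]\},\qquad\sum_{i>r}1\{[f_i(x)]=[f(x)]\}$$
> with values in the fine grid.

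Such an $a_0$ exists. Any function of $O(\log J)$ bits with $O(\log J)$ output bits has a circuit of size $J^{O(1)}$, and $O(r)$ such operations suffice. The total size is therefore at most $(2r+1)J^{a_0\ell}+J^{O(1)}$. Counting circuits gives $\ln|\mathcal F_\ell|\le kJ^{O(\ell)}$.

**The assistant.** The public seed $\ell$ is uniform on $\{1,\dots,J^2\}$. The assistant chooses $\hat f\in\mathcal F_\ell$ to minimize $\sum_i(Y_i-f(X_i))^2$ and reports $S(x)=[\hat f(x)]$. It uses
$$n=\lceil2J^8\ln(2|\mathcal F_{J^2}|)\rceil\le kJ^{O(J^2)}$$
observations, which is the bound in Theorem 1.

Write $\operatorname{opt}_\ell(\mu)=\min_{f\in\mathcal F_\ell}\|\mu-f\|^2$. By Hoeffding's maximal inequality, for every $\mu$ and $\ell\le J^2$,
$$\mathrm E\|\mu-\hat f\|^2\le\operatorname{opt}_\ell(\mu)+\sqrt{2\ln(2|\mathcal F_\ell|)/n}\le\operatorname{opt}_\ell(\mu)+J^{-4}.\tag{1}$$
Let $\Gamma_\ell=\mathrm E_\pi[\|\mu-\hat f\|^2-\operatorname{opt}_{\ell+1}(\mu)\mid\ell]$, and define $\Gamma^*_\ell$ likewise under $\pi^*$. The differences $\operatorname{opt}_\ell-\operatorname{opt}_{\ell+1}$ sum to at most one, so
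$$\mathrm E_\ell\Gamma_\ell\le2J^{-2},\qquad\mathrm E_\ell\Gamma_\ell^*\le2J^{-2}.\tag{2}$$

Theorem 1 and Corollary 1 both follow from the next lemma. We suppress the arguments $(s\mid X,\ell)$ of $p$ and $q$.

**Lemma 1.** *Let $\kappa\ge J^{-3}$ and $\bar K\ge\max\{1,\mathrm E\sum_sp^2/(q+\kappa)\}$. Then*
$$\mathrm E_{\pi^*}[\operatorname{Bias}]\le\frac{7\sqrt{\bar K}}J+\mathrm E\sum_s\frac{p\kappa}{q+\kappa}.$$

*Proof.* We condition on $\ell$, except where we explicitly average over it. Let $t=\pm1_C$ be a random signed indicator with $\operatorname{Bias}=\langle t,\hat d-\mu\rangle$. Let $d(x,s)$ be the decision after report $s$, and define
$$\bar f(x,s)=\mathrm E_\pi[\hat f(x)\mid S(x)=s],\qquad\rho=d-\bar f,\qquad a(x,s)=\mathrm E_{\pi^*}[t(x)1\{S(x)=s\}].$$
Where $q=0$, set $\bar f(x,s)=s$. Then $|\rho|\le1$ and $|a|\le p$. Both $\hat f(x)$ and $\bar f(x,S(x))$ lie within $1/(2J)$ of $S(x)$, so
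$$\mathrm E_{\pi^*}[\operatorname{Bias}]\le\frac1J+\mathrm E_{\pi^*}\langle t,\hat f-\mu\rangle+\mathrm E_X\sum_sa\rho.\tag{3}$$

*Step 1: The bias of the machine.* By closure, $\operatorname{clip}(\hat f-t/J)\in\mathcal F_{\ell+1}$. Hence
$$\operatorname{opt}_{\ell+1}(\mu)\le\|\mu-\hat f\|^2-\tfrac2J\langle t,\hat f-\mu\rangle+J^{-2}.$$
By (2), the second term of (3) averages over $\ell$ to at most $3/(2J)$.

*Step 2: A change of measure.* For functions of $(x,s)$, write $\langle u,v\rangle_q=\mathrm E_X\sum_sq\,uv$. Put $u=a/(q+\kappa)$. Since $a=qu+\kappa u$,
$$\mathrm E_X\sum_sa\rho\le\langle u,\rho\rangle_q+\mathrm E_X\sum_s\frac{p\kappa}{q+\kappa},\qquad\|u\|_q^2\le\mathrm E_X\sum_s\frac{p^2}{q+\kappa}.\tag{4}$$

*Step 3: A small model for $u$.* Draw $r$ independent copies $(t_i,f_i)$ of $(t,\hat f)$ under $\pi^*$. Draw $r$ independent copies $f_{r+1},\dots,f_{2r}$ of $\hat f$ under $\pi$. Define
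$$\tilde a=\frac1r\sum_{i\le r}t_i(x)1\{[f_i(x)]=s\},\qquad\tilde q=\frac1r\sum_{i>r}1\{[f_i(x)]=s\},\qquad\tilde u=\frac{\tilde a}{\tilde q+\kappa}.$$
At each $(x,s)$, the estimates $\tilde a$ and $\tilde q$ are unbiased for $a$ and $q$, with variance at most $1/r$. Moreover,
$$|\tilde u-u|\le J^3|\tilde a-a|+J^6|\tilde q-q|.$$
Thus $\mathrm E(\tilde u-u)^2\le4J^{12}/r=J^{-2}$. Fix a realization with $\|\tilde u-u\|_q\le1/J$. Then
$$\langle u,\rho\rangle_q\le\langle\tilde u,\rho\rangle_q+\frac1J,\qquad\mathrm E_\ell\|\tilde u\|_q^2\le2\bar K+2J^{-2}\le4\bar K.\tag{5}$$

*Step 4: Improving the fit.* Let $\eta=1/(J\sqrt{\bar K})$. Round $\operatorname{clip}(\hat f(x)+\eta\tilde u(x,S(x)))$ to the fine grid. The result lies in $\mathcal F_{\ell+1}$ by closure, and rounding adds at most $J^{-2}$ to its squared error. Where $q>0$, we have $\rho(x,s)=\mathrm E_\pi[\mu(x)-\hat f(x)\mid S(x)=s]$. Expanding the square and taking expectations under $\pi$ therefore gives
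$$2\eta\langle\tilde u,\rho\rangle_q\le\Gamma_\ell+\eta^2\|\tilde u\|_q^2+J^{-2}.$$
By (2) and (5), $\mathrm E_\ell\langle\tilde u,\rho\rangle_q\le7\sqrt{\bar K}/(2J)$.

Finally, average (3) over $\ell$ and insert these bounds. Apart from the remainder term in (4), the total is $(1+\frac32+1+\frac72\sqrt{\bar K})/J\le7\sqrt{\bar K}/J$. ∎

*Proof of Theorem 1.* We may assume $K<\infty$. Apply Lemma 1 with $\kappa=J^{-3}$ and $\bar K=K$. By $q+\kappa\ge2\sqrt{q\kappa}$ and Cauchy–Schwarz over the $J+1$ scores,
$$\mathrm E\sum_s\frac{p\kappa}{q+\kappa}\le\tfrac12\sqrt{\kappa(J+1)K}\le\frac{\sqrt K}J.$$
Hence $\mathrm E_{\pi^*}[\operatorname{Bias}]\le8\sqrt K/J\le\varepsilon\sqrt K$. ∎

*Proof of Corollary 1.* Fix a score $s$. Let $\pi_0^s$ be $\pi_0$ conditioned on the constant lying within $1/(4J)$ of $s$, an event of probability at least $1/(4J)$. For constant $\mu$, (1) gives $\mathrm E\|\mu-\hat f\|^2\le\frac54J^{-4}$. Under $\pi_0^s$, the event $S(x)\ne s$ implies $|\hat f(x)-\mu(x)|\ge1/(4J)$. Hence $\mathrm P_{\pi_0^s}(S(X)\ne s)\le20/J^2$.

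By Markov's inequality, $\mathrm P_{\pi_0^s}(S(x)=s\mid\ell)\ge\frac12$ outside a set of pairs $(x,\ell)$ of probability at most $40/J^2$. Take a union bound over $s$. Outside a set of probability at most $80/J$, we then have $q(s\mid x,\ell)\ge\alpha/(8J)$ for all $s$.

Let $\pi^*$ be the point mass at any $\mu$, and let $\kappa=J^{-2}$. Then
$$\mathrm E\sum_s\frac{p^2}{q+\kappa}\le\mathrm E\sum_s\frac p{q+\kappa}\le\frac{8J}\alpha+80J\le\frac{88J}\alpha.$$
Lemma 1 bounds the expected bias by $7\sqrt y+y$, where $y=88/(\alpha J)\le11\varepsilon/\alpha$. Since the bias never exceeds one, its expectation is at most $8\sqrt y\le27\sqrt{\varepsilon/\alpha}$. ∎

### B.3 The price of a black box

We use the following case of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). Give $\mathbb Z_3^B$ the uniform measure. Let $\mathcal N_\sigma$ be the operator that multiplies each character depending on exactly $j$ coordinates by $\sigma^j$. Then, for real $f$ and $0<\theta<1$,
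$$\|\mathcal N_{\theta/\sqrt3}f\|_2\le\|f\|_{1+\theta^2}.\tag{6}$$
We also need a stability property of posterior means.

**Lemma 2.** *Let $P,Q$ be laws of $(V,W)$, where $V$ takes finitely many values and $W\in\{0,1\}$. Let $d_P,d_Q$ be $[0,1]$-valued versions of the conditional mean of $W$ given $V$. Then $\mathrm E_Q|d_P(V)-d_Q(V)|\le\|P-Q\|_1$.*

*Proof.* We have
$$Q(v)\,(d_P(v)-d_Q(v))=d_P(v)Q(v,0)-(1-d_P(v))Q(v,1).$$
The right side vanishes when $Q$ is replaced by $P$. Subtract that version, take absolute values, and sum over $v$. ∎

**Parameters.** Set
$$L=\lfloor\Lambda^{1/6}/200\rfloor,\qquad N=\lfloor(k-1)/2\rfloor,\qquad\delta=\frac1{36L},$$
$$\theta=5\cdot10^5\,\varepsilon L^3,\qquad\beta=\varepsilon\,2^{-\theta^2(b+3)}.$$
Since $200^6\le\Lambda\le\varepsilon^{-2}\le k^2$, we have $k\ge200^3$ and $1\le L\le k^{1/3}$. Also $\theta\le\frac1{16}\sqrt{k/\max\{b,k\}}$, so $\theta\le\frac1{16}$ and $\theta^2b\le k/256$.

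**The population.** Take $N$ complete binary trees of depth $L$, with edge set $\mathcal E$. Let $X$ be uniform on the set $\mathcal X$ of leaves, so that $|\mathcal X|=N2^L$ and $|\mathcal E|\le2|\mathcal X|-2$. For a leaf $x$, let $v_0,\dots,v_L=x$ be the path from its root. Let $e_j=e_j(x)$ be the edge joining $v_{j-1}$ to $v_j$.

Fix a list $\mathcal K$ of $m=\lceil2(|\mathcal E|+1)/\beta^2\rceil\le4|\mathcal X|/\beta^2$ vectors $c\in\{-1,1\}^{\mathcal E}$ such that
$$\Big|\frac1m\sum_{c\in\mathcal K}\prod_{e\in\mathcal E'}c_e\Big|\le\beta\quad\text{for every nonempty }\mathcal E'\subseteq\mathcal E.\tag{7}$$
Such a list exists: by Hoeffding's inequality, a random list fails with probability at most $2^{|\mathcal E|+1}\exp(-m\beta^2/2)<1$.

There are two kinds of groups:

- all unions of the leaf sets of the $2N$ subtrees rooted at depth one;
- the sets $\{x:c_{e_j(x)}=\sigma\}$, for $c\in\mathcal K$, $1\le j\le L$, and $\sigma=\pm1$.

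The first kind has $2^{2N}\le2^{k-1}$ members. For the second kind,
$$\log_2(2Lm)\le4+2L+3\log_2k+k/128\le k-1.$$
There are thus at most $2^k$ groups.

**The priors.** Draw $c$ uniformly from $\mathcal K$. Given $c$, draw the following variables, all independently, for each edge $e$:

- an indicator $A_e$ that the edge is *active*, with $\mathrm P(A_e=1)=\delta$;
- a *hint* $H_e$, uniform on $\mathbb Z_3$;
- an *offset* $Z_e\in\{-1,0,1\}$. With probability $1-\delta$, it is uniform on $\{-1,1\}$. Otherwise the edge is called *tilted*, and $Z_e=z$ with probability $(1+\theta c_ez)/3$.

Put $T_e=H_e+Z_e\bmod3$. An active edge places a token on its upper endpoint if $T_e=1$, on its lower endpoint if $T_e=2$, and nowhere if $T_e=0$. Let $\mu(x)=1$ if some node on the path of $x$ holds a token, and $\mu(x)=0$ otherwise.

The decision-maker's type is $I=(A_e,H_e)_{e\in\mathcal E}$. For each active edge, she thus knows one position where its token is unlikely to be. Her prior $\pi_I$ is the true conditional law of $\mu$ given $I$.

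**Two experiments.** Consider any assistant with $b$-bit reports and $n\le|\mathcal X|/2$, and fix the value of its public seed. Let $\mathrm E$ denote expectation in the experiment above, followed by training and reporting. The decision of type $I$ is $\hat d(x)=\mathrm E[\mu(x)\mid I,S(x)]$.

Let $\mathrm E^\circ$ and $\mathrm P^\circ$ refer to the *ideal* experiment, in which $c$ is instead uniform on $\{-1,1\}^{\mathcal E}$. There the edges are independent, and each of $Z_e=\pm1$ has probability $w=\frac12-\frac\delta6\ge\frac13$. Define
$$d^\circ_x(I,s)=\mathrm E^\circ[\mu(x)\mid I,S(x)=s]\in[0,1],\qquad R_x=\mu(x)-d^\circ_x(I,S(x)).$$
We use the test functions
$$t_0(x)=-Z_{e_1}1\{A_{e_1}=1,\ H_{e_1}=2\},\qquad t_j(x)=c_{e_j}\quad(1\le j\le L).$$
In the real experiment, every realization of each $t_j$ is a difference of two group indicators. Therefore
$$\langle t_j,\mu-\hat d\rangle\le2\operatorname{Bias}.\tag{8}$$

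We first show that one of the tests detects a bias in the ideal experiment.

**Lemma 3.** *For some $j\in\{0,\dots,L\}$, we have $\mathrm E^\circ[t_j(X)R_X]\ge5\varepsilon$.*

*Proof.* Fix $x$. For $1\le j\le L$ and $h\in\mathbb Z_3$, let $F_{j,h}=\{A_{e_j}=1,H_{e_j}=h\}$ and
$$D_j(h)=\mathrm E^\circ[R_x\mid F_{j,h},Z_{e_j}=1]-\mathrm E^\circ[R_x\mid F_{j,h},Z_{e_j}=-1]\in[-2,2].$$
So $D_j(1)$ is the effect on the error of adding a token at $v_j$. Similarly, $D_j(2)$ is the effect of removing a token from $v_{j-1}$, and $D_j(0)$ is the effect of moving a token from $v_j$ to $v_{j-1}$.

We have $\mathrm E^\circ[c_e1\{Z_e=z\}]=\delta\theta z/3$, and $R_x$ is independent of $c_e$ given $Z_e$. The offset of an inactive edge does not affect $R_x$. Hence
$$\mathrm E^\circ[t_j(x)R_x]=\frac{\delta^2\theta}9\sum_hD_j(h)\quad(j\ge1),\qquad\mathrm E^\circ[t_0(x)R_x]=-\frac{\delta w}3D_1(2).\tag{9}$$

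*(a) Moving a token has little effect: $|D_j(0)|\le\delta$.* On $F_{j,0}$, either offset $\pm1$ puts the token on the path of $x$, and then $R_x=1-d_x^\circ\ge0$. The event $F_{j,0}$ is determined by $I$, so
$$\mathrm E^\circ[1-d_x^\circ\mid F_{j,0}]=\mathrm P^\circ(\mu(x)=0\mid F_{j,0})\le\delta/3.$$
Since $w\ge\frac13$, both conditional expectations in $D_j(0)$ lie in $[0,\delta]$.

*(b) Adjacent scales cancel: $|D_j(1)+D_{j+1}(2)|\le6\delta$ for $j<L$.* In $D_j(1)$, condition further on $A_{e_{j+1}}=0$. In $D_{j+1}(2)$, condition further on $A_{e_j}=0$. Each omitted event has probability $\delta$, so together they contribute at most $4\delta$. Now fix common values of $(A_e,H_e)$ on all other edges. Hints on inactive edges are irrelevant.

This gives two types. For each of them, the one active edge among $e_j,e_{j+1}$ places its token on $v_j$ with probability $w$ and nowhere with probability $w$. Let $P_+$ and $P_-$ be the laws of $(S(x),\mu(x))$ in these two cases. They are the same for both types, because the assistant's data depend only on $\mu$. The full laws of $(S(x),\mu(x))$ for the two types are therefore
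$$P=wP_++wP_-+\tfrac\delta3P_0,\qquad Q=wP_++wP_-+\tfrac\delta3Q_0$$
for some laws $P_0,Q_0$.

The offset $+1$ corresponds to $P_+$ for the first type and to $P_-$ for the second. The two conditional differences thus sum to $\mathrm E_{P_+}[d_Q-d_P]-\mathrm E_{P_-}[d_Q-d_P]$. By Lemma 2, its absolute value is at most
$$w^{-1}\mathrm E_Q|d_P-d_Q|\le3\cdot\tfrac{2\delta}3=2\delta.$$

*(c) The finest scale is not learned: $D_L(1)\ge\frac12-2L\delta$.* Couple the two offsets of $e_L$ by keeping all other randomness equal. One offset places a token on the leaf $x$, and the other places none. Adding the token never lowers $\mu(x)$. It raises $\mu(x)$ from $0$ to $1$ if no other edge touching the path of $x$ is active, which has probability at least $1-2L\delta$.

No other value of $\mu$ changes. The training data, and hence $d^\circ_x$, are therefore the same in both cases unless $x$ is sampled. This has probability at most $n/|\mathcal X|\le\frac12$.

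Combining (a), (b), and (c),
$$\sum_{j,h}D_j(h)-D_1(2)=\sum_jD_j(0)+\sum_{j<L}\big(D_j(1)+D_{j+1}(2)\big)+D_L(1)\ge\tfrac12-9L\delta=\tfrac14.$$
By (9), the left side is a combination of the $L+1$ numbers $\mathrm E^\circ[t_j(x)R_x]$. Its coefficients are positive, do not depend on $x$, and are at most $9/(\delta^2\theta)$. Averaging over $x$, we find a $j$ with
$$\mathrm E^\circ[t_j(X)R_X]\ge\frac{\delta^2\theta}{36(L+1)}\ge\frac\theta{10^5L^3}=5\varepsilon.\qquad∎$$

Next we show that a short report does not separate the real experiment from the ideal one. This is the only step that uses the bound on report length.

**Lemma 4.** *Fix $x$ and let $O=(S(x),\mu(x),T_{e_1(x)})$. Let $\varphi$ be the constant $1$ or a single coordinate $c_e$. For every function $\Psi$ with $|\Psi|\le1$,*
$$\big|\mathrm E[\varphi\,\Psi(I,O)]-\mathrm E^\circ[\varphi\,\Psi(I,O)]\big|\le\varepsilon.$$

*Proof.* Condition on all $A_e$, on the set $B$ of tilted edges, and on $(H_e,Z_e)$ for $e\notin B$. These variables are independent of $c$ and have the same law in both experiments.

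Given the remaining edge variables, $O=o$ has probability $f_o(T_B)$. The functions $f_o:\mathbb Z_3^B\to[0,1]$ are the same in both experiments and sum to one, and there are at most $6\cdot2^b$ of them. Define
$$(\mathcal Df)(h)=\mathrm E[\varphi f(h+Z_B)]-\mathrm E^\circ[\varphi f(h+Z_B)].$$
The vector $H_B$ is uniform and independent of $(c,Z_B)$, and it now determines $I$. The conditional difference that we need to bound is thus at most $\sum_o\|\mathcal Df_o\|_1\le\sum_o\|\mathcal Df_o\|_2$.

The operator $\mathcal D$ is a convolution, so the characters of $\mathbb Z_3^B$ diagonalize it. For a primitive cube root of unity $\omega$ and a tilted edge $e$,
$$\mathrm E[\omega^{Z_e}\mid c]=\frac{\theta c_e}3(\omega-\omega^{-1})=\pm\frac{\mathrm i\,\theta c_e}{\sqrt3}.$$
The eigenvalue of a character that depends exactly on $B'\subseteq B$ therefore has modulus
$$\Big(\frac\theta{\sqrt3}\Big)^{|B'|}\Big|(\mathrm E-\mathrm E^\circ)\Big[\varphi\prod_{e\in B'}c_e\Big]\Big|\le\beta\Big(\frac\theta{\sqrt3}\Big)^{|B'|}.$$
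The inequality holds because the bracket is either the constant one or a nonempty product covered by (7).

By Parseval's identity and (6),
$$\|\mathcal Df_o\|_2\le\beta\|f_o\|_{1+\theta^2}\le\beta\|f_o\|_1^{1/(1+\theta^2)}.$$
Since $\sum_o\|f_o\|_1=1$, concavity bounds the sum over $o$ by $\beta(6\cdot2^b)^{\theta^2}\le\varepsilon$. ∎

*Proof of Theorem 2.* Lemma 4 with $\varphi=1$ shows that the laws of $(I,S(x),\mu(x))$ in the two experiments are within $\varepsilon$ in $\ell_1$. By Lemma 2, for every $x$,
$$\mathrm E|\hat d(x)-d^\circ_x(I,S(x))|\le\varepsilon.$$

Lemma 4 also gives $|\mathrm E[t_j(x)R_x]-\mathrm E^\circ[t_j(x)R_x]|\le\varepsilon$ for every $j$ and $x$. For $j\ge1$, take $\varphi=c_{e_j}$ and $\Psi=R_x$. For $j=0$, take $\varphi=1$ and $\Psi=t_0(x)R_x$, noting that $T_{e_1}$ and $H_{e_1}$ determine $Z_{e_1}$.

With $j$ from Lemma 3, inequality (8) now yields
$$2\,\mathrm E[\operatorname{Bias}]\ge\mathrm E\langle t_j,\mu-\hat d\rangle\ge5\varepsilon-2\varepsilon=3\varepsilon.$$
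This holds for every value of the public seed, and hence on average over the seed. Some type $I$ therefore has $\mathrm E_{\pi_I}[\operatorname{Bias}]\ge\frac32\varepsilon$, so the assistant is not $\varepsilon$-fair.

Every $\varepsilon$-fair assistant must thus have
$$n>\frac{|\mathcal X|}2=N2^{L-1}\ge\frac k{16}\,2^{\Lambda^{1/6}/200}.\qquad∎$$

*Proof of Corollary 2.* The upper bounds are Proposition 1 and Theorem 1, where we use $J+1\le10/\varepsilon$. If $b\le k/\varepsilon^{2-\gamma}$, then $\Lambda\ge\varepsilon^{-\gamma}$, and Theorem 2 gives the lower bound for small $\varepsilon$. Robust fairness implies fairness, so all bounds apply to both notions. ∎
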